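# Global optimization and simulated annealing with arbitrary descent steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing on a bounded subset of $\mathbb{R}^n$ when the Metropolis trials are mixed, with a fixed probability, with arbitrary steps that do not increase the objective function. Dekkers & Aarts proved convergence for symmetric generation of points without such steps, and for uniform generation with them.

We prove a finite-time bound of Gibbs type for every measurable objective and every descent rule. The generation densities may be asymmetric and adaptive. They must be comparable to Gaussian mixtures and must reach the target set with probability bounded from below.

For Gaussian steps of size $\sigma\le1$ at temperature $c$, on the closure of a bounded domain, we obtain exact conditions. The algorithm converges for all continuous objectives and all descent rules if and only if $c=O(\sigma^{n+2})$. Otherwise, for a generic continuous objective, descent rules depending on $c$ drive it to the global *maximum* along a sequence of temperatures. For smooth objectives with interior global minima the exact condition is $c=o(\sigma^2)$.

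**keywords:** global optimization, simulated annealing, local search, step size.

## 1. INTRODUCTION

Let $S\subset\mathbb{R}^n$ be a bounded Borel set of diameter $D$, and let $f:S\to\mathbb{R}$ be a Borel function to be minimized. We write $m$ for Lebesgue measure, and $f_{min}$, $f_{max}$ for the extreme values of $f$ when they exist.

**Definition 1.1:** For $\varepsilon>0$, let $B_f(\varepsilon)=\{x\in S\mid f(x)<f_{min}+\varepsilon\}$. □

Simulated annealing produces points $X(0),X(1),\dots$ by generating candidates and accepting them according to the Metropolis rule at a temperature $c$. The main theorem of Dekkers & Aarts [1988, (2.59)] is that

$$\lim_{c\downarrow0}\lim_{k\to\infty}\Pr\{X(k)\in B_f(\varepsilon)\mid c\}=1. \tag{1.1}$$

They assume that $f$ is uniformly continuous with finitely many minima, all interior, and that the generation density is positive, symmetric and independent of $c$. The algorithm they implement also makes local search steps, which destroy the symmetry. For that algorithm they prove (1.1) when the remaining candidates are uniform on $S$ (their Theorem 3.1).

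We treat non-uniform generation and local search together, and obtain two kinds of result.

– *A general bound.* Theorem 2.1 replaces (1.1) by an explicit finite-time estimate. It allows any local search, and needs no continuity, no bound on the number of minima, no symmetry and no independence of $c$. It does need a uniform lower bound on the probability of generating a good point, and comparability of the densities with Gaussian mixtures. Both hold for densities lying between two positive constants, provided the good points have positive measure. Mere positivity is insufficient once local search is present (Example 2.1).

– *Necessary and sufficient conditions.* Let $S$ be the closure of a bounded domain, and use Gaussian steps of size $\sigma(c)\le1$. Without local search, every function $\sigma(c)$ gives convergence. Convergence under every local search holds for all continuous $f$ exactly when $c=O(\sigma(c)^{n+2})$ (Theorem 3.1). It holds for all smooth $f$ with interior global minima exactly when $c=o(\sigma(c)^2)$ (Theorem 3.2). The first condition is also exact for a single run with regular, slowly shrinking steps and regular cooling (Theorem 3.3).

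Section 2 reviews earlier work, sets up the model and proves the general bound. Section 3 states the exact conditions and proves their sufficiency. Section 4 constructs the functions that show their necessity, and Section 5 closes with some remarks.

## 2. ANNEALING WITH DESCENT STEPS: THEORY

### 2.1 *Earlier Convergence Results*

The work closest to ours falls into two classes.

– The first class rests on a known equilibrium distribution. It contains (1.1), the inhomogeneous theory of Haario & Saksman [1991], and the finite-time guarantees of Lecchini-Visintini, Lygeros & Maciejowski [2007]. Descent steps change the equilibrium, so these arguments do not apply here. On finite sets Hajek [1988] needs only weak reversibility, but a descent step that jumps over a barrier can violate this too.

– The second class rests on a lower bound for the generation density. Bélisle [1992] shows that a fixed density bounded away from zero permits any cooling to zero. Yang [2000] adapts the argument to shrinking steps; see also Locatelli [2000]. Gerber & Bornn [2018, Theorem 1] obtain almost sure convergence when the lower bounds of the successive densities have infinite sum and $\sum c_k\log k<\infty$.

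Reasoning of the second kind tolerates descent steps, but only at very low temperatures. Suppose that $f$ is bounded and that each trial generates a point of $\{f\le a\}$ with probability at least $\eta$. A trial raises $f$ by at most $c$ on average, which gives $\limsup_k E(f(X(k))-a)^+\le c/\eta$. For Gaussian steps $\eta$ can be exponentially small in $\sigma^{-2}$, and then $c$ must be so as well. We show that a power of $\sigma$ suffices, and we find the exact power. We know of no earlier necessary and sufficient condition of this kind.

Our proofs use several familiar devices. Lemma 2.1 imitates the scale function of a one-dimensional process. Lemma 2.2 is a telescoping potential argument built on the envelope of Moreau [1965] and the parametrization of Minty [1962]. Section 4.3 uses the ordering of Morton [1966] in skewed coordinates, in the spirit of Frigo & Strumpen [2005]. Chains modified by an adversary were studied, with a different aim, by Craiu et al. [2015].

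### 2.2 *The Model*

**Definition 2.1:** A *generation distribution* is a measure $G$ on $S$ with $G(S)\le1$. A *trial* from $x$ at temperature $c$ draws $y$ from $G$ and moves to $y$ with probability $\min\{1,e^{-(f(y)-f(x))/c}\}$. With probability $1-G(S)$ no point is drawn. If no move is made, the trial ends at $x$. □

**Definition 2.2:** Fix $t\in(0,1]$. At time $k$, a generation distribution $G_k$ and a temperature $c_k>0$ are chosen as measurable functions of the past. With probability $t$, independently of the past, $X(k+1)$ results from a trial from $X(k)$ with these data. Otherwise a *descent step* is made: $X(k+1)$ is a point of $S$ with
$$f(X(k+1))\le f(X(k)).$$
The rule selecting this point is the *local search*. It may be randomized and may depend on $f$, $k$, $c_k$ and the past. □

Let $\varphi_\sigma$ be the density of the normal distribution $N(0,\sigma^2I)$, and fix $\Gamma\ge1$.

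**Definition 2.3:** $G$ has *resolution* $\sigma$ if it has a density $g$ such that, for some probability measure $\mu$ on $\mathbb{R}^n$,
$$\Gamma^{-1}\,\varphi_\sigma*\mu\le g\le\Gamma\,\varphi_\sigma*\mu\quad\text{on }S.\quad\square$$

Any generation mechanism followed by an independent $N(0,\sigma^2I)$ perturbation has resolution $\sigma$ with $\Gamma=1$, if points outside $S$ are discarded. A density between two positive constants has resolution 1 for a suitable $\Gamma$. Resolution $\sigma$ implies every smaller resolution.

**Definition 2.4:** For a given $c$ and $s\in\mathbb{R}$, let
$$H_G(s)=G(f\le s),\qquad A_G(s)=\int_S\min\{1,e^{-(f(y)-s)/c}\}\,G(dy).\quad\square$$

Thus $A_G(s)$ is the probability of a move from level $s$. It is Lipschitz in $s$, and whenever $G(f=s)=0$,
$$cA_G'(s)=A_G(s)-H_G(s). \tag{2.1}$$

### 2.3 *Convergence of the Algorithm*

We first show that the process rarely climbs through a band of levels on which all the functions $\log A_G$ grow slowly.

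**Lemma 2.1:** *Let $a<b$ and $c,\eta_0>0$. Let $\theta\ge0$ be integrable on $[a,b]$, with integral $\Lambda$. Suppose that in each of the $L$ steps $j$ preceding time $k$:*

(i) *$c_j\le c$ and $H_{G_j}(a)\ge\eta_0$;*

(ii) *if $f(X(j))<b$, then $A_{G_j}'/A_{G_j}\le\theta$ almost everywhere on $[a,b]$.*

*Then, for every local search,*
$$\Pr\{f(X(k))\ge b\}\le e^{-t\eta_0L}+\frac{L\,e^{2\Lambda}}{e^{(b-a)/c}-1}. \tag{2.2}$$

**Proof:** By an affine change of $f$ we may take $a=0$ and $c=1$. Put $\Lambda(s)=\int_0^s\theta$ and
$$v(h)=\int_0^he^{s-2\Lambda(s)}\,ds\qquad(0\le h\le b).$$
Extend $v$ by $0$ to the left and by $v(b)$ to the right. Since $v$ is nondecreasing, a descent step cannot increase $v(f(X(j)))$. Neither can a trial from a level $h\ge b$.

Consider a trial from a level $h\in[0,b)$, ending at level $h'$, and write $A=A_{G_j}$. By (2.1) and $c_j\le1$, for almost all $s$,
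$$\Pr\{h'>s\}\le e^{h-s}A'(s)\quad(s>h),\qquad \Pr\{h'\le s\}=A(s)-A'(s)\quad(s<h).$$
By (ii), $R(s)=A(s)e^{-\Lambda(s)}$ is nonincreasing. The functions $-1/A(s)$ and $e^s/A(s)$ are nondecreasing by (2.1). Hence
$$\begin{aligned}
Ev(h')-v(h)&=\int_h^bv'(s)\Pr\{h'>s\}\,ds-\int_0^hv'(s)\Pr\{h'\le s\}\,ds\\
&\le e^h\int_h^bR^2\Big(-\frac1A\Big)'ds-\int_0^hR^2\Big(\frac{e^s}{A}\Big)'ds\\
&\le R(h)^2\Big[\frac{e^h}{A(h)}-\Big(\frac{e^h}{A(h)}-\frac1{A(0)}\Big)\Big]=\frac{R(h)^2}{A(0)}\le1.
\end{aligned}$$
For $h<0$ the estimate for $h=0$ applies. So $v(f(X(j)))-j$ is a supermartingale during the $L$ steps.

By (i), the process avoids $\{f\le0\}$ at all times $k-L,\dots,k$ with probability at most $(1-t\eta_0)^L$. On the complementary event, start the supermartingale at the first visit, where $v=0$. The contribution of this event to $Ev(f(X(k)))$ is then at most $L$. Markov's inequality and $v(b)\ge e^{-2\Lambda}(e^b-1)$ give (2.2). □

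For a single $G$ with $A_G(a)\ge\eta$ one can take $\Lambda\le\log(1/\eta)$. The difficulty is that a local search can select a different $G$ at every level. The next lemma limits what it gains from this.

**Lemma 2.2:** *Let $c,\sigma>0$, $\eta\in(0,1]$ and $Y=\log(1+1/\eta)$. There is a function $\theta\ge0$ with*
$$\int_{\mathbb{R}}\theta(s)\,ds\le\Theta:=C_n\Gamma^2\Big(\frac D\sigma+\sqrt Y\Big)^nY, \tag{2.3}$$
*where $C_n$ depends only on $n$, such that the following holds. For every $G$ of resolution $\sigma$, and almost every $s$ with $A_G(s)\ge\eta$, we have $A_G'(s)/A_G(s)\le\theta(s)$.*

**Proof:** Rescale space so that $\sigma=1$, and write $\varphi=\varphi_1$. Let $u_s=\min\{1,e^{-(f-s)/c}\}$ on $S$ and $u_s=0$ elsewhere. Disregard the countably many $s$ with $m(f=s)>0$. Define
$$U_s=\eta+\varphi*u_s,\qquad W_s=\partial_sU_s=\varphi*\partial_su_s,\qquad r_s=W_s/U_s,$$
and $r^*(s)=\sup_{x\in\mathbb{R}^n}r_s(x)$. Note that $0\le r_s\le1/c$. If $G$ and $\mu$ are as in Definition 2.3 and $A_G(s)\ge\eta$, then
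$$A_G'(s)\le\Gamma\int W_s\,d\mu\le\Gamma r^*(s)\big(\eta+\Gamma A_G(s)\big)\le2\Gamma^2r^*(s)A_G(s).$$
We therefore take $\theta=2\Gamma^2r^*$, and it remains to bound $\int r^*$.

Consider the envelope
$$\Phi_s(z)=\min_{x\in\mathbb{R}^n}\{\log U_s(x)+|x-z|^2\}.$$
It is nondecreasing and Lipschitz in $s$, and
$$\log\eta\le\Phi_s(z)\le\log\big(\eta+\varphi*1_S(z)\big). \tag{2.4}$$
By Fubini's theorem, for almost every $s$ the derivative $\partial_s\Phi_s(z)$ exists for almost every $z$. Fix such $s$ and $z$, and let $x$ be a minimizer. The function $s'\mapsto\log U_{s'}(x)+|x-z|^2-\Phi_{s'}(z)$ is nonnegative and vanishes at $s$. Therefore
$$\partial_s\Phi_s(z)=r_s(x). \tag{2.5}$$

We claim that, for these $s$,
$$\pi^{n/2}r^*(s)\le\int_{\mathbb{R}^n}\partial_s\Phi_s(z)\,dz. \tag{2.6}$$
This is trivial if $W_s\equiv0$. Otherwise put
$$\psi=\log U_s+\tfrac12|\cdot|^2,\qquad\chi=\log W_s+\tfrac12|\cdot|^2.$$
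These are the logarithms of the Laplace transforms of $(\eta+u_s)\varphi$ and $(\partial_su_s)\varphi$, so they are smooth and convex. Fix any $x_0$ and put $z_0=\frac12(x_0+\nabla\chi(x_0))$. The minimizer $x$ belonging to $z$ satisfies $\nabla\psi(x)=2z-x$. By convexity,
$$\chi(x)-\chi(x_0)\ge\langle2z_0-x_0,x-x_0\rangle,\qquad\psi(x)-\psi(x_0)\le\langle2z-x,x-x_0\rangle.$$
Since $\log r_s=\chi-\psi$, subtraction gives
$$\log r_s(x)-\log r_s(x_0)\ge2\langle z_0-z,x-x_0\rangle+|x-x_0|^2\ge-|z-z_0|^2.$$
By (2.5), $\partial_s\Phi_s(z)\ge r_s(x_0)e^{-|z-z_0|^2}$. Integrating over $z$ and taking the supremum over $x_0$ proves (2.6).

Now integrate (2.6) over $s$ and use (2.4):
$$\pi^{n/2}\int r^*(s)\,ds\le\int_{\mathbb{R}^n}\log\Big(1+\frac{\varphi*1_S(z)}{\eta}\Big)dz.$$
The set $S$ lies in a ball of radius $D$. At distance $d$ from that ball, $\varphi*1_S\le e^{-d^2/2}$. The integrand is thus at most $Y$ for $d\le2\sqrt Y$, and at most $e^{Y-d^2/2}\le e^{-d^2/4}$ for larger $d$. As $Y\ge\log2$, (2.3) follows. □

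**Theorem 2.1:** *Let $f$ be any Borel function on $S$, and let $a<b$. Suppose that in each of the $L$ steps $j$ preceding time $k$ we have $c_j\le c$, that $G_j$ has resolution $\sigma$, and that $G_j(f\le a)\ge\eta>0$. Then, for every starting point and every local search,*
$$\Pr\{f(X(k))\ge b\}\le e^{-t\eta L}+\frac{L\,e^{2\Theta}}{e^{(b-a)/c}-1}, \tag{2.7}$$
*with $\Theta$ given by (2.3).*

*In particular, suppose that for each $c$ the hypotheses hold at all times, with $\sigma=\sigma(c)$, $\eta=\eta(c)$ and $c\,\Theta\to0$ as $c\downarrow0$. Then*
$$\limsup_{k\to\infty}\Pr\{f(X(k))\ge b\mid c\}\le\exp\Big(-\frac{b-a-o(1)}{c}\Big). \tag{2.8}$$

**Proof:** For $s\ge a$ we have $A_{G_j}(s)\ge\eta$, so Lemmas 2.1 and 2.2 give (2.7). For (2.8) take $L=\lceil(b-a)/(t\eta c)\rceil$. Since $1/\eta\le e^Y$ and $Y=O(\Theta)$, we have $\log L=o(1/c)$. □

The exponent $b-a$ in (2.8) is the one that the Gibbs distribution guarantees without local search. For densities between two fixed positive constants, $\Theta$ is constant as soon as $m(f\le a)>0$. Theorem 3.1 of Dekkers & Aarts is therefore a special case, now with a rate.

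The following example shows that their hypotheses for (1.1) do not suffice once local search is added.

**Example 2.1:** Let $t<1$ and $S=[-1,3]$. Let $f$ be smooth with two local minima, equal to $x^2$ on $[-1,1]$ and with a negative minimum in $(1,3)$. Put $T_j=\{2^{-j}<|x|\le2^{1-j}\}$ for $j\ge1$, and let $T_0$ be the rest of $S$. Let $w=2^{-j-2}$ on $T_j$, and $\bar w=\int_Sw\le1$. The density
$$g_{xy}=w(x)w(y)+\sum_{j\ge0}\frac{1-2^{-j-2}\bar w}{m(T_j)}\,1_{T_j}(x)1_{T_j}(y)$$
is positive, symmetric and independent of $c$. Let the local search halve $x$ when $|x|\le1$, so that it maps $T_j$ to $T_{j+1}$ for $j\ge1$. The probability that a trial leaves $T_j$ before the next descent step is at most $2^{-j}/(1-t)$. A process started in $T_J$, $J\ge1$, thus stays in $[-1,1]$ forever with probability at least $1-2^{1-J}/(1-t)$, whatever the value of $c$. □

## 3. ANNEALING WITH DESCENT STEPS: PRACTICE

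From now on $S$ is the closure of a bounded connected open set, and $0<t<1$. We use Gaussian steps: $G_k$ has density $\varphi_{\sigma_k}(\cdot-X(k))$ on $S$, with $0<\sigma_k\le1$. Candidates outside $S$ are thus rejected, and we may take $\Gamma=1$.

### 3.1 *Generation of Points*

We first consider runs with $c_k=c$ and $\sigma_k=\sigma(c)$. If the descent steps leave the point unchanged, detailed balance makes the Gibbs distribution the limit law. Then (1.1) holds for every continuous $f$ and every function $\sigma(c)$.

**Definition 3.1:** The algorithm *converges robustly* for $f$ if
$$\lim_{c\downarrow0}\liminf_{k\to\infty}\Pr\{X(k)\in B_f(\varepsilon)\mid c\}=1$$
for every $\varepsilon>0$, however the starting point and the local search are chosen for each $c$. □

**Theorem 3.1:** *The algorithm converges robustly for every continuous $f$ if and only if*
$$\limsup_{c\downarrow0}\ c/\sigma(c)^{n+2}<\infty. \tag{3.1}$$
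*If (3.1) fails, then for every $f$ in a residual subset of $C(S)$ there are deterministic local searches, depending only on $c$ and the current point, such that for all $\varepsilon>0$ and all starting points*
$$\limsup_{c\downarrow0}\liminf_{k\to\infty}\Pr\{f(X(k))>f_{max}-\varepsilon\mid c\}=1. \tag{3.2}$$

**Theorem 3.2:** *The algorithm converges robustly for every $f\in C^\infty(\mathbb{R}^n)$ whose global minima on $S$ are interior points if and only if*
$$\lim_{c\downarrow0}\ c/\sigma(c)^2=0. \tag{3.3}$$
*If (3.3) fails, convergence fails for a polynomial of degree four and a deterministic local search independent of $c$.*

For instance, the choice $\sigma^2=c$, known as Boltzmann annealing (see Ingber [1989]), is not robust even for polynomials.

We prove sufficiency here and necessity in Section 4. For continuous $f$, Theorem 2.1 already covers $c=o(\sigma^{n+2})$. The boundary case needs a refinement.

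**Lemma 3.1:** *Let $f$ be continuous and $\varepsilon,M>0$. There are $\kappa,c^*>0$ with the following property. Let $c<c^*$ and $c\le M\sigma^{n+2}$. If $c_j\le c$ and $\sigma\le\sigma_j\le1$ in the $L$ steps preceding time $k$, then for every local search*
$$\Pr\{X(k)\notin B_f(\varepsilon)\}\le\exp\big(-\kappa Le^{-D^2/(2\sigma^2)}\big)+2Le^{-\kappa/c}. \tag{3.4}$$

**Proof:** Take $f_{min}=0$, and let $\ell\in(0,1]$ be specified below. The function
$$\gamma(x)=f(x)-\inf\{f(y)\mid y\in S,\ |y-x|<\ell\}$$
is nonnegative and lower semicontinuous. Two zeros of $\gamma$ with different values of $f$ are at least $\ell$ apart. So $f$ takes only finitely many values on these zeros.

Choose a finite union $K\subset[\varepsilon/2,\varepsilon]$ of closed intervals, of total length $\varepsilon/3$, that avoids those values. By compactness we can choose $\delta>0$ such that $\gamma>\delta$ on $f^{-1}(K)$ and $K$ contains at least $\varepsilon/(4\delta)$ non-overlapping intervals $[a,a+\delta]$.

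For each of these intervals and each $x$ with $f(x)\le a+\delta$, the set
$$\{y\in S\mid |y-x|<\ell,\ f(y)<a\}$$
is nonempty. Indeed, either $f(x)<a$, or $f(x)\in K$ and $\gamma(x)>\delta$. The set is relatively open, so its measure is positive. This measure is continuous in $x$ and therefore has a positive minimum. Hence there is $\nu\in(0,1]$, independent of $c$ and $\sigma$, such that
$$H_{G_j}(a)\ge\eta:=\nu e^{-\ell^2/(2\sigma^2)}\quad\text{if }f(X(j))\le a+\delta,$$
while always $H_{G_j}(a)\ge\eta_0:=\nu e^{-D^2/(2\sigma^2)}$.

Apply Lemma 2.2 with this $\eta$. As $Y\le\ell^2/(2\sigma^2)+\log(2/\nu)$,
$$\Theta\le C'\ell^2\sigma^{-n-2}+C''\sigma^{-n-1}.$$
Here $C'$ depends only on $n$ and $D$, and $C''$ does not depend on $c$ or $\sigma$. Fix $\ell$ so that $C'\ell^2M\le\varepsilon/32$. Since $\sigma^{-n-1}\le(M/c)^{(n+1)/(n+2)}$, we get $\Theta\le\varepsilon/(16c)$ for small $c$. On at least one of the intervals $[a,a+\delta]$, the integral of $\theta$ is then at most $\delta/(4c)$. Lemma 2.1 on that interval gives (3.4). □

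**Proof of sufficiency in Theorem 3.1:** Take $L=\lceil e^{\kappa/(2c)}\rceil$ in (3.4). By (3.1), $\sigma^{-2}=o(1/c)$, so both terms tend to zero. □

**Proof of sufficiency in Theorem 3.2:** Take $f_{min}=0$, and take $\varepsilon$ so small that $K=\{x\in S\mid f(x)\le\varepsilon\}$ lies in the interior of $S$. By Sard's theorem the critical values of $f$ on $K$ form a compact null set. So there are $0<a<b<b'<\varepsilon$ and $g>0$ with $|\nabla f|\ge g$ on $K\cap\{a\le f\le b'\}$.

For small $\tau$, the map $T_\tau y=y-\tau\nabla f(y)$ sends $K$ injectively into $S$, with Jacobian at least $1-C\tau$. For $y\in K$ and $x\in S$ it also satisfies
$$f(T_\tau y)\le f(y)-\tfrac\tau2|\nabla f(y)|^2,\qquad\varphi_\sigma(T_\tau y-x)\ge e^{-C\tau/\sigma^2}\varphi_\sigma(y-x).$$
Thus there is $u_0>0$ such that, for $s\in[a,b]$ and $0\le u\le u_0$, the map $T_{2u/g^2}$ sends $S\cap\{f\le s+u\}$ into $S\cap\{f\le s\}$. A change of variables gives $H_G(s+u)\le e^{C'u/\sigma^2}H_G(s)$ for every $G$ that occurs. Therefore, for small $c$,
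$$A_G(s)=\int_0^\infty H_G(s+cu)e^{-u}\,du\le\frac{H_G(s)}{1-C'c/\sigma^2}+e^{-u_0/c}.$$
Moreover $H_G(a)\ge\eta_0:=\nu e^{-D^2/(2\sigma^2)}$ for some $\nu>0$, and $\eta_0=e^{-o(1/c)}$ by (3.3). It follows that $cA_G'/A_G=1-H_G/A_G$ tends to zero, uniformly in $G$ and $s\in[a,b]$. Apply Lemma 2.1 with $\Lambda=o(1/c)$ and $L=\lceil e^{(b-a)/(2c)}\rceil$. □

### 3.2 *Cooling Schedule*

The two limits can be replaced by a single one.

**Theorem 3.3:** *Let $c_k\to0$ and $\sigma_k$ be deterministic and nonincreasing, with*
$$c_{2k}\ge\tfrac12c_k,\qquad\sigma_{2k}\ge\tfrac12\sigma_k,\qquad\liminf_{k\to\infty}\sigma_k^2\log k>\tfrac12D^2. \tag{3.5}$$
*Then $\Pr\{X(k)\in B_f(\varepsilon)\}\to1$ for every continuous $f$, every $\varepsilon>0$, every starting point and every local search if and only if $c_k=O(\sigma_k^{n+2})$.*

**Proof of sufficiency:** Apply Lemma 3.1 with $c=c_{\lceil k/2\rceil}$ and $\sigma=\sigma_k$. By (3.5), $c=O(\sigma^{n+2})$. Take
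$$L=\big\lceil\min\{\log k,1/c\}\;e^{D^2/(2\sigma^2)}\big\rceil.$$
Then $L=o(k)$ by (3.5), so the lemma applies for large $k$. The first term of (3.4) tends to zero by the choice of $L$, and the second does so because $\log L=o(1/c)$. □

For example, if $\sigma_k^2=D^2/\log k$ for large $k$, the exact condition is $c_k=O((\log k)^{-(n+2)/2})$. This is far slower cooling than the condition $\sum c_k\log k<\infty$ of Gerber & Bornn, although their convergence is almost sure and ours is in probability.

## 4. FUNCTIONS ON WHICH THE ALGORITHM FAILS

### 4.1 *Cycles*

**Definition 4.1:** A *$(c,\sigma)$-run* is a run with deterministic parameters $c_k\in[c/2,c]$ and $\sigma_k\in[\sigma/2,\sigma]$. A *cycle* consists of the successive steps up to and including the next descent step. □

A cycle has mean length $1/(1-t)$. Let $Z$ be a standard normal vector, and fix $\lambda\in(0,1)$ such that $tEe^{\lambda|Z|}<1$ and $t<1-\lambda$.

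**Lemma 4.1:** *Consider a cycle of a $(c,\sigma)$-run that starts at $x$. There is a constant $C$, depending only on $n$ and $t$, with the following properties.*

(i) *For $\rho\le\sigma$, the probability that some trial generates a point within distance $\rho$ of a given point $x'$ is at most $C(\rho/\sigma)^ne^{-\lambda|x-x'|/\sigma}$.*

(ii) *Let the closed ball $\bar B(z,2\rho)$ lie in $S$, let $|x-z|\le\rho$, and let $f(y)\ge f(x)+\delta$ for $\rho<|y-z|\le2\rho$, where $\delta>0$. Then the trials lead out of $\bar B(z,2\rho)$ with probability at most*
$$\zeta=C\exp\big(-\kappa\max\{\sigma^{-1},\min\{\sigma^{-2},c^{-1}\}\}\big), \tag{4.1}$$
*where $\kappa>0$ depends only on $n,t,\rho,\delta$.*

**Proof:** Let $\xi_0=x,\xi_1,\dots$ be the points occupied before the descent step. The point $\xi_i$ exists with probability $t^i$. The displacement in a trial is stochastically at most $\sigma|Z|$. A trial raises $f$ by more than $u\ge0$ with probability at most $e^{-u/c}$. Summing geometric series with ratios $tEe^{\lambda|Z|}$ and $t/(1-\lambda)$, we obtain
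$$E\sum_ie^{\lambda|\xi_i-x|/\sigma}\le C,\qquad E\sum_ie^{\lambda(f(\xi_i)-f(x))/c}\le C. \tag{4.2}$$

On the ball in (i), the generation density from $\xi_i$ is at most
$$C\sigma^{-n}e^{-\lambda|\xi_i-x'|/\sigma}\le C\sigma^{-n}e^{-\lambda|x-x'|/\sigma}e^{\lambda|\xi_i-x|/\sigma}.$$
With (4.2) this proves (i).

In (ii), the first inequality of (4.2) bounds the probability by $Ce^{-\lambda\rho/\sigma}$. Leaving the ball also requires a step longer than $\rho$ or a visit to the annulus. This gives the second bound $Ce^{-\rho^2/(4\sigma^2)}+Ce^{-\lambda\delta/c}$. The smaller of the two bounds yields (4.1). □

**Lemma 4.2:** *Let $y\in U\subset S$. Suppose that, from every point and time, the expected number of steps until a cycle ends at $y$ is at most $\tau$. Suppose also that every cycle from $y$ stays in $U$ and ends at $y$ with probability at least $1-\zeta$. Then, for integers $k\ge T\ge1$,*
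$$\Pr\{X(k)\notin U\}\le\tau/T+T\zeta.$$

**Proof:** By Markov's inequality, some cycle ends at $y$ during the last $T$ steps, except with probability $\tau/T$. At most $T$ further cycles begin before time $k$. □

### 4.2 *A Polynomial*

**Proof of necessity in Theorem 3.2:** Let $c\downarrow0$ along a sequence on which $c/\sigma^2$ is bounded away from zero. Then $\sigma\to0$. Choose interior points $z_0,z_1$ at distance $d>0$, and $\rho\le d/4$ such that both balls $\bar B(z_i,2\rho)$ lie in $S$. For $0<\alpha\le\rho/4$ let
$$f(x)=|x-z_0|^2\big(|x-z_1|^2+\alpha^2\big).$$
The only global minimum is $f(z_0)=0$. Let $y$ minimize $f$ on $U=\bar B(z_1,2\rho)$, and put $\varepsilon=f(y)$, so that $0<\varepsilon\le\alpha^2d^2$. The local search sends $x$ to $y$ if $f(x)\ge\varepsilon$, and to $z_0$ otherwise.

For $\rho\le|x-z_1|\le2\rho$ we have $f(x)\ge d^2\rho^2/4$. So $|y-z_1|<\rho$, and Lemma 4.1(ii) applies to $y$ with $\delta=d^2\rho^2/8$. Along our sequence it gives
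$$\zeta\le Ce^{-\kappa'(1/\sigma+1/c)},$$
with $\kappa'>0$ independent of $\alpha$.

Now consider a cycle from $z_0$, with $\sigma\le\alpha/2$. Put $i=\lceil3\alpha/\sigma\rceil\le4\alpha/\sigma$, and let $e_1$ be the first unit vector. Suppose that for $l=1,\dots,i$ the $l$-th step is an accepted trial ending within $\sigma$ of $z_0+l\sigma e_1$, and that a descent step follows. All these points lie in $\bar B(z_0,\rho)$. The last is at least $2\alpha$ from $z_0$, so its value is at least $\alpha^2d^2\ge\varepsilon$, and the cycle ends at $y$.

Each of these trials has length at most $3\sigma$. Its conditional probability is therefore at least $e^{-C(1+\sigma/c)}$, with $C$ independent of $\alpha$. So we may take
$$\tau=O\big(e^{4C\alpha(1/\sigma+1/c)}\big).$$
Fix $\alpha$ with $4C\alpha<\kappa'$. Then $\tau\zeta\to0$. Lemma 4.2 with $T=\lceil\sqrt{\tau/\zeta}\,\rceil$ shows that $\liminf_k\Pr\{f(X(k))\ge\varepsilon\mid c\}\to1$ along the sequence. □

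### 4.3 *Generic Continuous Functions*

We shall dig many small pits into a given function, at levels about $c$ apart. A trial climbs the wall of one pit, and a descent step then moves to the bottom of the next, higher pit. The pits must be placed so that falls into earlier pits are rare. There are about $\sigma^{-n}$ usable positions and almost $\sigma^{-2}$ usable orders of magnitude for the size of a pit, which explains the exponent $n+2$.

For an integer $v\ge0$, let $s(v)$ be $2v$ minus the number of ones in the binary expansion of $v$. Order the points $w=(w_0,\dots,w_n)\in\mathbb{N}_0^{n+1}$ by the integer obtained by interleaving the binary digits of their coordinates. For $w\ne w'$, let $j(w,w')\ge1$ be the least $j$ such that both points lie in the same dyadic cube of side $2^j$.

**Lemma 4.3:** *The function $s$ is strictly increasing. If $w'$ precedes $w$ and $j=j(w,w')$, then $s(w_a)-s(w'_a)\ge j$ for some $a\in\{0,\dots,n\}$. All points between $w'$ and $w$ lie in their common dyadic cube, which has $2^{(n+1)j}$ points.*

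**Proof:** If $2^e$ is the largest power of 2 dividing $v\ge1$, then $s(v)-s(v-1)=1+e$. The leading interleaved digit in which $w$ and $w'$ differ is the digit of weight $2^{j-1}$ of some coordinate $a$. Hence $(w_a',w_a]$ contains a multiple of $2^{j-1}$, which gives the inequality. Finally, dyadic cubes are intervals of the order. □

**Theorem 4.1:** *Let $(c,\sigma)$ run through a sequence with $c\to0$ and $\sigma^{n+2}/c\to0$. Let $F\in C(S)$ and $\gamma\in(0,1)$. For every sufficiently late term there is a nonempty open set $O\subset C(S)$, within distance $\gamma$ of $F$, with the following property. Each $f\in O$ admits a local search, given by a Borel map $LS:S\to S$, such that in every $(c,\sigma)$-run, from every starting point,*
$$\Pr\{f(X(k))>f_{max}-\gamma\}\ge1-\gamma\qquad\text{for all }k\ge e^{\gamma/\sigma^2}. \tag{4.3}$$

**Proof:** Note that $\sigma\to0$. The proof has five steps.

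*(i) Levels.* Put $\delta=\gamma/6$ and $Q=\lfloor(F_{max}-F_{min})/\delta\rfloor$. The set $S$ is connected and its interior is dense. Hence there are disjoint balls $U_q=\bar B(z_q,2\rho)\subset S$, $q=0,\dots,Q$, with
$$|F-F_{min}-q\delta|<\delta\quad\text{on }U_q.$$
These balls do not depend on $(c,\sigma)$. Put
$$J=\lceil\delta/c\rceil,\qquad\Delta=\delta/J\le\min\{c,\delta\},\qquad N=QJ,$$
$$h_r=F_{min}-4\delta+r\Delta\qquad(0\le r\le N).$$
Pit $r$ will lie in the ball $U_q$ with $q=\lfloor r/J\rfloor$. On that ball,
$$2\delta<F-h_r<5\delta. \tag{4.4}$$
In particular, $U_Q$ will contain only pit $N$.

*(ii) Positions and sizes.* Let $K\ge2$ be a constant depending only on $n$ and $t$, fixed in step (iv). Put
$$R=\Big\lfloor\frac{\rho}{4K\sqrt n\,\sigma}\Big\rfloor,\qquad d=\lceil J/R^n\rceil=O(1+\sigma^n/c)=o(\sigma^{-2}).$$
The set of $w\in\mathbb{N}_0^{n+1}$ with $w_0<d$ and $0\le w_a-w_0<R$ for $a=1,\dots,n$ has $dR^n\ge J$ points. In each ball, assign the first points of this set, in order, to the pits in increasing order of $r$.

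Let $i(w)\in\mathbb{Z}^n$ have coordinates $s(w_a)-s(w_0)$, $a=1,\dots,n$. If pit $r$ in $U_q$ is assigned $w$, it is the closed ball with centre and radius
$$x_r=z_q+K\sigma\,i(w)+\frac{\sigma w_0}{d}e_1,\qquad\rho_r=\frac{\sigma}{3d}\exp\Big(\frac{\lambda K}{n}\big(s(w_0)-2d\big)\Big).$$
For late terms the coordinates of $i(w)$ lie between $0$ and $2R+1+\log_2d\le3R$, and so the pits lie in $\bar B(z_q,\rho)$. The pair $(i(w),w_0)$ determines $w$. Different centres are therefore at least $\sigma/d$ apart, and the pits are disjoint.

Put $p_r=(\rho_r/\sigma)^n$. Let $u<r$ be pits in the same ball, assigned $w'$ and $w$. Lemma 4.3 gives
$$s(w_0)-s(w_0')+|i(w)-i(w')|\ge j(w,w').$$
Since $|x_r-x_u|/\sigma\ge K|i(w)-i(w')|-1$, it follows that
$$p_ue^{-\lambda|x_r-x_u|/\sigma}\le p_r\,e^{1-\lambda Kj(w,w')}.$$
At most $2^{(n+1)j}$ pits $u$ have $j(w,w')=j$, and each of them has $r-u\le2^{(n+1)j}$. Summing over the earlier pits in the same ball,
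$$\sum_u(r-u)\,p_ue^{-\lambda|x_r-x_u|/\sigma}\le e\,p_r\sum_{j\ge1}\big(4^{n+1}e^{-\lambda K}\big)^j. \tag{4.5}$$

Let $p=\min_rp_r\ge(3d)^{-n}e^{-2\lambda Kd}$. As $N=O(1/c)=O(\sigma^{-n-2})$,
$$\log\frac{N+1}{p}=O\Big(\log\frac1\sigma+\frac{\sigma^n}{c}\Big)=o\big(\max\{\sigma^{-1},\min\{\sigma^{-2},c^{-1}\}\}\big). \tag{4.6}$$
The last equality uses $\sigma^{n+2}/c\to0$.

*(iii) The function and the local search.* Let $f^*=F$ outside the pits. In pit $r$, with $v=|x-x_r|/\rho_r$, let
$$f^*(x)=\begin{cases}h_r+8\Delta v,&0\le v\le\frac14,\\ h_r+2\Delta,&\frac14\le v\le\frac12,\\ (2-2v)(h_r+2\Delta)+(2v-1)F(x),&\frac12\le v\le1.\end{cases}$$
This function is continuous, and by (4.4) it lies between $h_r$ and $F$ on pit $r$. Let
$$O=\{f\in C(S)\mid\|f-f^*\|_\infty<\Delta/3\}.$$
Every $f\in O$ is within $6\delta=\gamma$ of $F$.

Fix $f\in O$, and let $y_r$ minimize $f$ on pit $r$. Then $|f(y_r)-h_r|<\Delta/3$. So $f(y_r)$ increases strictly with $r$, and $y_0$ is a global minimum. Define
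$$LS(x)=y_{I(x)},\qquad I(x)=\max\{r\mid f(y_r)\le f(x)\}.$$
This map never increases $f$. By (4.4), if pit $r$ lies in $U_q$, then
$$f\ge f(y_r)+\delta\quad\text{on the part of }U_q\text{ outside the pits}. \tag{4.7}$$
Hence the trials of a cycle from $y_r$ leave $U_q$ with probability at most $\zeta$, given by (4.1). By (4.6),
$$(N+1)\zeta/p\to0. \tag{4.8}$$

*(iv) Upward drift.* Consider a cycle from $y_r$, with $r<N$, and let it end at $y_{r'}$. On the shell $\rho_r/4\le|x-x_r|\le\rho_r/2$ we have
$$f(y_{r+1})<f(x)<f(y_r)+3c.$$
The shell lies within $\sigma$ of $y_r$, and a candidate in it is accepted with probability at least $e^{-6}$. One such trial followed by a descent step gives $r'>r$. Thus
$$\Pr\{r'\ge r+1\}\ge\kappa_1p_r,$$
where $\kappa_1>0$ depends only on $n$ and $t$.

Suppose next that the trials stay in $U_q$ and that $r'<r$. By (4.7), the point preceding the descent step lies in a pit $u$ of $U_q$, and $u\le r'$. Lemma 4.1(i) and $|y_r-x_r|\le\sigma$ therefore give
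$$E(r-r')^+\le C\sum_u(r-u)\,p_ue^{-\lambda|x_r-x_u|/\sigma}+N\zeta,$$
where $C$ depends only on $n$ and $t$. By (4.5) we can fix $K$ so that the first term is at most $\kappa_1p_r/2$. With (4.8), for late terms,
$$E(r'-r)\ge\kappa_1p/4.$$
By optional stopping, the expected number of cycles needed to reach $y_N$ from any starting point is at most $1+4N/(\kappa_1p)$. By Wald's identity, the expected number of steps is at most some $\tau=O((N+1)/p)$.

*(v) Staying at the top.* The ball $U_Q$ contains no other pit, so $f\ge f(y_N)$ there. A cycle from $y_N$ thus stays in $U_Q$ and ends at $y_N$ with probability at least $1-\zeta$. Since $h_N>F_{max}-5\delta$ and $f_{max}<F_{max}+\Delta/3$, we have $f>f_{max}-\gamma$ on $U_Q$.

Apply Lemma 4.2 with $T=\lceil2\tau/\gamma\rceil$. By (4.8), $T\zeta\to0$, and by (4.6), $\log T=o(\sigma^{-2})$. All estimates are uniform in $f\in O$, so (4.3) holds for late terms. □

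**Proof of necessity in Theorems 3.1 and 3.3:** Fix a sequence as in Theorem 4.1. Let $O_l$ be the union of the sets $O$ supplied by that theorem, over all $F$, all $\gamma\le1/l$ and all terms of index at least $l$. Each $O_l$ is open and dense, so $\bigcap_lO_l$ is residual. By Baire's theorem it contains nonconstant functions. For $f$ in this intersection, (4.3) holds along a subsequence, with $\gamma\to0$ and suitable maps $LS$.

If (3.1) fails, take the sequence among the pairs $(c,\sigma(c))$, with $c$ strictly decreasing. This gives (3.2). For nonconstant $f$, (3.2) excludes robust convergence.

In Theorem 3.3, suppose that $c_k/\sigma_k^{n+2}$ is unbounded. Take the pairs $(c,\sigma)=(c_{k_j},\sigma_{k_j})$ along indices on which this ratio tends to infinity, with $k_{j+1}\ge2k_j$. By (3.5), the steps $k_j\le k<2k_j$ form the beginning of a $(c,\sigma)$-run, and their number eventually exceeds $e^{D^2/(2\sigma^2)}$. Use the corresponding map $LS$ during these steps. Then $f(X(2k_j))\to f_{max}$ in probability along the subsequence, so convergence fails for nonconstant $f$. □

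## 5. CONCLUSION AND DISCUSSION

Descent steps destroy the equilibrium distribution on which (1.1) rests. Theorem 2.1 shows that, under its conditions on the generation distributions, the Gibbs tail estimate survives up to an explicit factor. This factor depends on the resolution of the generation mechanism and on the chance of generating a good point, but not on the local search.

For Gaussian steps, in the setting of Section 3, the conditions for convergence are as follows.

| objective functions | local search | condition |
|---|---|---|
| all continuous | none | none (classical) |
| all smooth, with interior global minima | arbitrary | $c=o(\sigma^2)$, necessary and sufficient |
| all continuous | arbitrary | $c=O(\sigma^{n+2})$, necessary and sufficient |

These are worst-case statements about the current point, as in (1.1), and not about the best point seen so far. The local searches of Section 4 jump between basins, and those of Section 4.3 also depend on the temperature. A particular procedure, such as steepest descent, may tolerate smaller steps. We have not determined the exact conditions for such procedures, for heavy-tailed generation densities, or for intermediate classes such as the Lipschitz functions.
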